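# Which Feature Embeddings Transfer to Unseen Categories? A Characterization with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot classifier is trained on $n$ base categories and tested on $k$ categories it has never seen. Known transfer bounds give sufficient conditions for this to succeed. We give a necessary and sufficient one. The *pairing dimension* $d$ of a family of embeddings is the largest $t$ such that two lists of $t$ inputs can be paired off, with a margin, in all $t!$ ways. On separable environments, transfer is possible if and only if $d$ is finite, which can happen at infinite VC-dimension. The worst-case minimax one-shot risk at dimension $d$ is $\Theta(\min\{1,k\,n^{-1/(d+1)}\})$, with absolute constants, and two examples per base category attain it. The proof rests on a sharp Sauer–Shelah lemma for permutations. For arbitrary environments and base-learners, we show that transfer is governed by the ability to fit random labels.

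## 1 Introduction

In meta-learning based multiclass classification, a meta-learner learns a feature embedding from base categories. The embedding is then used to classify new categories from a few examples each (Vinyals et al. 2016; Snell et al. 2017). The basic theoretical question is which families of embeddings permit this transfer, and how many base categories they require.

Guan, Lu, Xiang and Hospedales (2020) bound the transfer risk by an empirical margin loss plus a term of order $\frac k\rho(\sqrt{v/m}+\sqrt{v/n})$. There, $\rho$ is the margin, $v$ is a VC-dimension, $n$ counts independent tasks and $m$ counts examples per task. This bound does not vanish when tasks are small. It also leaves open whether finite VC-dimension is necessary.

It is not necessary, because the wrong answers in an episode are *randomly chosen* categories. A learner need not identify the category of a query. It only needs a shortlist that random categories are unlikely to enter. We determine exactly when such shortlists can be learned.

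The paper makes three contributions.

**(1)** We characterize transfer on separable environments by the pairing dimension, and find the optimal rate in $n$, $k$ and $d$ (Theorem 1). A growth function gives upper and lower bounds for each individual family (Theorem 2).

**(2)** We show that the largest family of permutations of $N$ points that shatters no $t\times t$ box has size $(\Theta(N^{1-1/t}))^N$ (Theorem 3).

**(3)** We treat non-separable environments. The dimension bound tolerates outlying categories (Theorem 4). For arbitrary base-learners, vanishing random-label complexity suffices for vanishing excess risk, and under a mild condition it is also necessary (Theorem 5).

Section 2 fixes the model, Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. The supplementary material contains complete proofs.

## 2 Preliminary

### 2.1 Learning Setup

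**Categories and Environments.** A *category* is a distribution on an input space $\mathcal X$. Let $n\ge1$, $k\ge2$ and $N=n+k$. An *environment* $\varepsilon$ is the law of an exchangeable sequence of $N$ categories. The first $n$ are *base* and the last $k$ are *novel*. This covers independent draws from a meta-distribution. It also covers a random split of a finite pool of categories, which is what our lower bounds use. We assume measurability throughout.

**Algorithms.** A meta-learner $\mathcal A$ receives $m$ independent examples from each base category and $s$ from each novel category, grouped by category. It also receives a query from a uniformly chosen novel category, and must name that category. It may be randomized and is otherwise unrestricted.

### 2.2 Margin and Transfer Risk

Fix a margin $\rho\ge0$ and a nonempty family $\mathcal D$ of maps from $\mathcal X$ to a Hilbert space. Nonempty sets $C_1,C_2,\dots\subseteq\mathcal X$ are *separable* if some $\varphi\in\mathcal D$ satisfies
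$$\|\varphi(x)-\varphi(x')\|+\rho<\|\varphi(x)-\varphi(x'')\|\qquad(x,x'\in C_i,\ x''\in C_j,\ i\ne j).$$
In other words, the one-shot nearest-neighbour rule has no margin errors. Separable sets are disjoint, and they remain separable when sets or points are deleted. An environment is *separable* if finite samples from its $N$ categories are almost surely separable.

The *transfer risk* $R_\varepsilon(\mathcal A)$ is the probability that $\mathcal A$ misclassifies the query. The minimax risk is
$$R_n^*=\inf_{\mathcal A}\ \sup_{\varepsilon\text{ separable}}R_\varepsilon(\mathcal A),$$
with $R_n^*=0$ if no environment is separable.

### 2.3 Growth Function and Pairing Dimension

**Definition 1 (Growth Function).** Given $a_1,\dots,a_j,b_1,\dots,b_j\in\mathcal X$, count the permutations $\sigma$ of $[j]$ for which the $j$ sets $\{a_{\sigma(i)},b_i\}$ are separable. Let $\Pi(j)\le j!$ be the maximum count over all such lists.

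**Definition 2 (Pairing Dimension).** The pairing dimension of $\mathcal D$ is $d=\sup\{t:\Pi(t)=t!\}$.

Always $d\ge1$, and $\Pi(t)=t!$ for every $t\le d$.

## 3 Theoretical Results

We begin with the main result. The symbols $c,C,n_0$ denote positive absolute constants.

**Theorem 1 (Transfer Bound with Pairing Dimension).** *Let $k\ge2$, $s\ge1$ and $m\ge2$.*

1. *If $d<\infty$, then $R_n^*\le C\,k\,n^{-1/(d+1)}$ for all $n$.*
2. *If $d=\infty$, then $R_n^*\ge c/s$ for all $n\ge n_0$.*
3. *For every integer $d\ge1$ there is a family of pairing dimension $d$, independent of $n,k,s,m$, such that*
$$R_n^*\ge\frac cs\min\{1,\ k\,n^{-1/(d+1)}\}\qquad\text{for all }n\ge n_0.$$

Thus $R_n^*\to0$ if and only if $d<\infty$, whatever the fixed values of $k$, $s$ and $m\ge2$. For small $\alpha$, one-shot risk $\alpha$ takes $(\Theta(k/\alpha))^{d+1}$ base categories in the worst case. The lower bounds hold even if the base categories are known exactly.

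The proof has two steps. Theorem 2 relates the risk to $\Pi$, and Theorem 3 relates $\Pi$ to $d$.

### 3.1 Growth Function Transfer Bound

**Theorem 2 (Transfer Bound with Growth Function).** *For every family $\mathcal D$ and every $m\ge2$,*
$$R_n^*\le\frac4n\sum_{j=1}^n\min\Big\{1,\ \frac{6k\,\Pi(j)^{1/j}}{j}\Big\}.\tag{1}$$
*If $\Pi(N)>0$ and $\Lambda=\big(\Pi(N)/\Pi(\lfloor N/2\rfloor)\big)^{1/\lceil N/2\rceil}$, then*
$$R_n^*\ge\frac1{90s}\min\Big\{1,\ \frac{k-1}{N}\Big(\frac{\Lambda}{64}-1\Big)\Big\}.\tag{2}$$

**Corollary 1.** *Let $m\ge2$.*

*(a) If $\gamma=\limsup_{j}\frac{\ln\Pi(j)}{j\ln j}$ is positive, then for fixed $k,s,m$,*
$$\limsup_{n\to\infty}\frac{\ln R_n^*}{\ln n}=\gamma-1.$$

*(b) If the sets $\{(x,x',x''):\|\varphi(x)-\varphi(x')\|<\|\varphi(x)-\varphi(x'')\|\}$, $\varphi\in\mathcal D$, have VC-dimension $v$, then $R_n^*\le C(v+k)\ln(en)/n$.*

Part (a) identifies the exponent of the learning curve for each such family. Part (b) applies to networks of finite VC-dimension. Its bound is additive in $v$ and $k$, and it does not require $m$ to grow.

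### 3.2 A Sauer–Shelah Lemma for Permutations

A *matching* is a set of cells of $[N]\times[N]$ with no two in the same row or column. Perfect matchings are permutations. A family $\mathcal I$ of matchings is *hereditary* if it is closed under taking subsets. It *shatters* a $t\times t$ box $A\times B$ if it contains all $t!$ perfect matchings between $A$ and $B$.

**Theorem 3.** *Let $t\ge2$. A hereditary family of matchings in $[N]^2$ that shatters no $t\times t$ box contains at most*
$$\big(CN^{1-1/t}\big)^N$$
*perfect matchings. For every $N\ge2$, some such family contains at least $(e^{-2}N^{1-1/t})^N$.*

The separable matchings between two lists form a hereditary family. Hence either $\Pi(j)=j!$ for all $j$, or
$$\Pi(j)^{1/j}\le Cj^{1-1/(d+1)}\quad\text{for all }j.\tag{3}$$

### 3.3 Transfer Bounds without Separability

Take two examples from each base category. Let $\ell_\varepsilon$ be the expected smallest fraction of these $n$ pairs whose deletion leaves the rest separable. This is a margin training loss at the level of categories.

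**Theorem 4 (Transfer Bound with Outliers).** *If $d<\infty$ and $m\ge2$, one meta-learner satisfies, in every environment,*
$$R_\varepsilon(\mathcal A)\le\ell_\varepsilon+C\,k\,n^{-1/(d+2)}.$$

We next allow arbitrary base-learners. A *rule* $h$ maps $k$ support sets and a query to a random answer in $[k]$. By relabelling at random, we may assume that it treats the support sets symmetrically. Let $\mathcal H$ be any nonempty family of rules. Examples are embeddings followed by a prototype or SVM classifier, and initializations followed by fine-tuning.

For this result, an environment is any exchangeable sequence of $N$ pairs (support set, query), and the meta-learner sees the $n$ base pairs. This includes Section 2.1 with $m=s+1$. It also lets queries and support examples have different distributions. Put
$$\mathcal E_n^*=\inf_{\mathcal A}\sup_\varepsilon\Big(R_\varepsilon(\mathcal A)-\inf_{h\in\mathcal H}R_\varepsilon(h)\Big).$$

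Given support sets $u_1,\dots,u_N$, let $\bar h(i,x)$ be the probability that $h$ assigns $x$ to $u_i$ when the $k-1$ competitors are a uniform subset of the other support sets. Then $\frac1N\sum_i\bar h(i,x)=\frac1k$. The *random-label complexity* is
$$\mathfrak S_N=\sup_{u_1,\dots,u_N,\ x_1,\dots,x_N}\ \mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{l=1}^N\Big(\bar h(y_l,x_l)-\frac1k\Big),$$
where the $y_l$ are independent and uniform on $[N]$. A *blank* is an input on which every rule guesses uniformly, such as a fully occluded image.

**Theorem 5 (Transfer Bound with Random-Label Complexity).** *For every $\mathcal H$,*
$$\mathcal E_n^*\le6\sqrt{k\,\mathfrak S_N}+2k/N.$$
*If $\mathcal X$ contains a blank, then $\mathfrak S_N\le L\,\mathcal E_n^*+1/L!$ for every integer $L\ge1$. In that case, for fixed $k$, $\mathcal E_n^*\to0$ if and only if $\mathfrak S_N\to0$.*

### 3.4 From Theory to Implementation

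The usual pipeline selects one $\varphi\in\mathcal D$ from the base data. It then classifies using only the inner products of the embedded episode. This pipeline cannot attain Theorem 1, whichever training loss it uses.

**Proposition 1.** *There is a family with $d=1$ and $v=\infty$ on which every meta-learner of this form has worst-case one-shot risk at least $1/8$ over separable environments, for every $n$ and $m$.*

Our meta-learners instead return to the base data at test time. The one behind Theorem 5 is simple to describe. It adds randomly labelled decoys to the training data and maximizes training accuracy. It then refits once for each candidate label of the query. If some candidate raises the optimum by noticeably more than the fitted rule accounts for, it returns that candidate. Otherwise it follows the fitted rule.

## 4 Related Work

Transfer bounds for independent tasks go back to Baxter (2000) and Maurer (2009). Aliakbarpour et al. (2024) give conditions for learning a representation from very few examples per task. Y. Alon et al. (2024) characterize the limiting behaviour of meta-ERM for finite families of VC classes. In both works the output is a hypothesis class, later fitted with a sufficiently large sample from the new task. Here the new task may supply one example per category. Two other lines of work are closer to ours.

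**Transfer to New Categories.** Galanti, György and Hutter (2022) sample categories independently, as does the latent-class model of Arora et al. (2019). They bound the few-shot error of norm-bounded ReLU networks by a feature-variability term, plus terms decaying like $k/\sqrt n$ and $k/\sqrt m$ up to logarithms. Their bounds concern the trained network itself and give sufficient conditions. Theorem 1 covers every family and every meta-learner, and has a converse.

**Dimensions for Comparisons and Product Spaces.** When triplets follow an arbitrary distribution, contrastive learning is governed by the VC or Natarajan dimension (N. Alon et al. 2024; Arvanitakis et al. 2026). Theorem 1 and Proposition 1 show that this fails when the negatives are random categories. Holzman, Moran and Shlimovich (2026) characterize uniform estimation by the *linear VC dimension*, for joint laws uniformly absolutely continuous with respect to the product of their marginals. Two examples of one category need not satisfy that condition. Indeed, the family of all permutation graphs has linear VC dimension one, yet it is exactly our obstruction.

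**Combinatorics and Proof Techniques.** Earlier Sauer-type results for permutations concern order patterns (Raz 2000; Cheong, Goaoc and Nicaud 2009), which is a different notion of shattering. Theorem 3 is closer to the theorem of Kővári, Sós and Turán (1954). A $D$-regular bipartite graph has at least $(D/e)^N$ perfect matchings, so Theorem 3 recovers $D=O(N^{1-1/t})$ when the graph is $K_{t,t}$-free.

Several tools are borrowed. Lemma 1 is a weighted form of the one-inclusion and shifting method (Haussler, Littlestone and Warmuth 1994; Haussler 1995; Brukhim et al. 2022). Theorem 3 uses hypergraph containers (Balogh, Morris and Samotij 2015; Saxton and Thomason 2015) with balanced supersaturation in the sense of Morris and Saxton (2016). The algorithm in Lemma 3 is that of Campos and Samotij (2024). The random box in Lemma 2 comes from the entropy proof of Sidorenko's inequality for complete bipartite graphs. The decoys adapt random playout from online learning (Cover 1965; Rakhlin, Shamir and Sridharan 2012), and $\mathfrak S_N$ is a few-shot version of the random-label test of Zhang et al. (2017).

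## 5 Conclusion and Future Work

On separable environments, the only obstruction to few-shot transfer is the ability to realize every pairing of arbitrarily long lists. The longest such lists determine the optimal worst-case rate.

Three questions remain. (i) Theorem 1 is sharp for each fixed $s$, but its upper and lower bounds differ by a factor of order $s$. (ii) The two sides of Theorem 5 match only polynomially, and its converse uses a blank and the wider class of environments. (iii) Our meta-learners are not computationally efficient in general, and efficient versions for concrete architectures would be valuable.

---

# SUPPLEMENTARY MATERIAL

## A Auxiliary Results

We use two standard inequalities. *Karamata's inequality* says that if a vector $x$ majorizes $y$ and $\psi$ is convex, then $\sum\psi(x_i)\ge\sum\psi(y_i)$. *Harris's inequality* says that decreasing events of independent bits satisfy $\mathbb P(\bigcap_iE_i)\ge\prod_i\mathbb P(E_i)$.

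**Lemma 1 (Ordering).** *Suppose that, for each $j\in[r]$, every projection of $V\subseteq[N]^r$ onto $j$ coordinates has at most $L_j^j$ elements. Let $\theta$ be concave and nondecreasing on $[0,\infty)$, with $\theta(0)=0$. Then $V$ has a linear order in which every $\sigma\in V$ satisfies*
$$\sum_{i=1}^r\theta(D_i(\sigma))\le2\sum_{j=1}^r\theta(L_j),$$
*where $D_i(\sigma)$ counts the earlier members that differ from $\sigma$ only at coordinate $i$.*

*Proof.* Let $W\subseteq V$ be nonempty. A *line in direction $i$* is a maximal set of members that agree outside coordinate $i$. Put $\psi(l)=\sum_{x=0}^{l-1}\theta(x)$, which is convex with $\psi(0)=0$. Let $F(W)$ be the sum of $\psi(|\ell|)$ over all lines $\ell$ in all directions.

*Shifting* in direction $i$ replaces the $i$-th coordinates along each line $\ell$ in that direction by $1,\dots,|\ell|$. It preserves $|W|$ and has two further properties.

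First, no projection grows. A projection omitting $i$ is unchanged. For a projection containing $i$, fix its other coordinates. The number of values at $i$ becomes the size of the longest relevant line, which is at most the previous number of values.

Second, $F$ does not decrease. Lines in direction $i$ keep their sizes. For $i'\ne i$, fix all coordinates except $i,i'$, and call the lines in these two directions columns and rows respectively. Any $g$ rows hold at most $\sum_{\text{columns }\ell}\min(g,|\ell|)$ points. After shifting, the first $g$ rows hold exactly that many. So the new row sizes majorize the old ones, and Karamata's inequality applies.

Every nontrivial shift lowers the sum of all coordinates. Repeated shifting therefore ends at a downward closed set $W'$, for which
$$F(W')=\sum_{\sigma\in W'}\sum_i\theta(\sigma_i-1).$$
If $w$ is the $j$-th largest coordinate of some $\sigma\in W'$, then a projection of $W'$ contains $[w]^j$, so $w\le L_j$. Hence $F(W)\le|W|\sum_j\theta(L_j)$.

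Concavity gives $\theta(x)+\theta(l-1-x)\ge\theta(l-1)$, and so $l\,\theta(l-1)\le2\psi(l)$. By averaging, some $\sigma\in W$ has lines $\ell_1,\dots,\ell_r$ with $\sum_i\theta(|\ell_i|-1)\le2\sum_j\theta(L_j)$. Starting from $W=V$, place such a member last, delete it, and repeat. ∎

## B Growth Function Transfer Bound

### Proof of (1)

Let $r=\lfloor n/2\rfloor+1$. Then $n/2\le r\le n$ and $N-r\ge N/2$.

The meta-learner lists one example from each of the $N$ categories, in random order, as $a_1,\dots,a_N$. It lists the query and second examples from $r-1$ base categories, in random order, as $b_1,\dots,b_r$. Let $\sigma^*:[r]\to[N]$ be the injection that matches examples of the same category. Let $J$ be the position of the query, and let $U\subseteq[N]$ be the positions of the novel categories. The meta-learner knows $a,b,J,U$, and it knows $\sigma^*$ outside $J$.

Condition on $(a,b,\sigma^*)$. By exchangeability, $J$ is uniform on $[r]$. Independently, $U\setminus\{\sigma^*(J)\}$ is a uniform $(k-1)$-subset of the $N-r$ indices not used by $\sigma^*$.

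Let $V$ be the set of injections $\sigma:[r]\to[N]$ for which the sets $\{a_{\sigma(i)},b_i\}$ are separable. Almost surely $\sigma^*\in V$. A projection of $V$ onto $j$ coordinates has at most $\binom Nj\Pi(j)\le L_j^j$ elements, where $L_j=eN\Pi(j)^{1/j}/j$. Order $V$ by Lemma 1 with $\theta(x)=\min\{1,2kx/N\}$, using only $V$.

Among the members of $V$ that agree with $\sigma^*$ outside $J$ and have $\sigma(J)\in U$, the meta-learner takes the earliest and answers $\sigma(J)$. It errs only if $U$ contains the value at $J$ of one of the $D_J(\sigma^*)$ earlier members. Given $J$, this has probability at most
$$\min\Big\{1,\frac{(k-1)D_J(\sigma^*)}{N-r}\Big\}\le\theta(D_J(\sigma^*)).$$
Averaging over $J$ bounds the risk by $\frac2r\sum_{j\le r}\theta(L_j)$, which gives (1). ∎

### Proof of (2)

Fix lists $a,b$ attaining $\Pi(N)$. Identify the cell $(i,l)$ with the pair $\{a_i,b_l\}$. Let $\mathcal I_j$ be the set of $j$-cell matchings contained in a separable perfect matching. Then
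$$|\mathcal I_N|=\Pi(N),\qquad|\mathcal I_{\lfloor N/2\rfloor}|\le4^N\Pi(\lfloor N/2\rfloor).$$
Hence some $j>N/2$ satisfies $|\mathcal I_j|/|\mathcal I_{j-1}|\ge\Lambda/16$.

For $M\in\mathcal I_j$, define one category for each row $i$:
$$P_i=\tfrac s{s+1}\delta_{a_i}+\tfrac1{s+1}\delta_{b_l}\ \text{ if }(i,l)\in M,\qquad P_i=\delta_{a_i}\ \text{ if row $i$ is unmatched}.$$
These categories, in random order, form a separable environment. Draw $M$ uniformly from $\mathcal I_j$. It suffices to bound the average risk from below.

Consider the event that the query's category is matched, the query comes from its $b$ component, and its $s$ support examples come from its $a$ component. For every $M$ this event has probability
$$\frac jN\cdot\frac1{s+1}\Big(\frac s{s+1}\Big)^s\ge\frac1{2e(s+1)}.$$
Condition on it. Then $M$ and the query's cell $(i,l)$ are jointly uniform over $j|\mathcal I_j|$ possibilities.

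Reveal to the meta-learner the matching $M'=M\setminus\{(i,l)\}$, the index $l$, and the row index of every category. Let $U$ be the set of novel rows, and put
$$A=\{i':M'\cup\{(i',l)\}\in\mathcal I_j\}.$$
Given the revealed information, the law of the observed examples does not depend on $i$. So $i$ is conditionally uniform on $A\cap U$, and the error probability is at least $1/2$ whenever $|A\cap U|\ge2$.

There are at most $N|\mathcal I_{j-1}|$ pairs $(M',l)$, and each has probability $|A|/(j|\mathcal I_j|)$. Therefore, with probability at least $1/2$,
$$|A|\ge\frac{j|\mathcal I_j|}{2N|\mathcal I_{j-1}|}\ge\frac\Lambda{64}.$$
Given $(M,i,l)$, the set $U\setminus\{i\}$ is a uniform $(k-1)$-subset of the other rows. It meets $A$ with probability at least
$$1-\Big(1-\frac{|A|-1}N\Big)^{k-1}\ge\frac12\min\Big\{1,\frac{(k-1)(|A|-1)}N\Big\}.$$
Multiplying these bounds and using $16e(s+1)\le90s$ proves (2). The revealed information determines the base categories, so the bound holds even when they are known exactly. ∎

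### Proof of Corollary 1

(a) We have $\Pi(j)^{1/j}\le j^{\gamma+o(1)}$, so (1) gives $R_n^*\le n^{\gamma-1+o(1)}$. Along a sequence of $N$ attaining the limit superior, $\Lambda\ge N^{\gamma-o(1)}$. Since $\gamma>0$, (2) gives the matching lower bound.

(b) The comparisons on the $j^2(j-1)$ triples $(b_l,a_i,a_{i'})$ with $i\ne i'$ determine a separable pairing. The classical Sauer–Shelah lemma gives $\Pi(j)\le(j^2(j-1)+1)^v\le j^{3v}$. In (1), bound the terms with $j\le3v\ln n$ by $1$ and the others by $6ek/j$. ∎

## C The Sauer–Shelah Lemma for Permutations

Let $\mathcal I$ be a nonempty hereditary family of matchings in $[N]^2$ that shatters no $t\times t$ box. For $0<p\le1$, write
$$K=8t^2(2/p)^t,\qquad q=\frac K{pN^2},\qquad\delta=\frac1{8t^32^t}.$$
If $K\le N/2$, then $pN\ge1$ and so $q\le1/2$.

The first lemma says that a small random sample of a dense set of cells is already far from $\mathcal I$.

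**Lemma 2.** *Suppose $K\le N/2$, $W\subseteq[N]^2$ and $|W|\ge pN^2$. Let $Y$ contain each cell of $W$ independently with probability $q$. If $T\subseteq Y$ is any random member of $\mathcal I$, then $\mathbb E|Y\setminus T|\ge2\delta q|W|$.*

*Proof.* **A random box.** View $W$ as a bipartite graph between rows and columns. Delete the columns of degree below $pN/2$. This leaves $W'$ with $|W'|\ge|W|/2$.

Draw a column $b_1$ with probability $\deg(b_1)/|W'|$. Draw rows $\mathbf a=(a_1,\dots,a_t)$ independently and uniformly from its neighbours. Then draw $b_2,\dots,b_t$ independently from the conditional law of $b_1$ given $\mathbf a$. Every $(a_i,b_l)$ lies in $W$. The joint law is invariant under permuting the $a_i$ and under permuting the $b_l$.

Each value of $(\mathbf a,b_1)$ has probability at most
$$(pN/2)^{1-t}/|W'|\le(2/p)^tN^{-t-1}.$$
Call $\mathbf a$ *typical* if its probability is at least $N^{-t}/4$. It is atypical with probability at most $1/4$. Given a typical $\mathbf a$, every column has conditional probability at most $\beta=4(2/p)^t/N$.

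The probability that $\mathbf a$ is typical and some row or column repeats is at most
$$\binom t2\Big(\frac2{pN}+\beta\Big)\le t^2\beta=\frac K{2N}\le\frac14.$$
So with probability at least $1/2$, $\mathbf a$ is typical and the rows and columns form a $t\times t$ box inside $W$. In that case, select a perfect matching $f\notin\mathcal I$ of the box. Let $\pi(f)$ be the probability that $f$ is selected. Then $1/2\le\sum_f\pi(f)\le1$.

**The weights are spread out.** Let $Q$ be a matching of $j\ge1$ cells. If $Q\subseteq f$, the rows and columns of $Q$ occur among the $a_i$ and $b_l$, in one of at most $t^{2j}$ placements. By symmetry, it suffices to consider the placement in the first $j$ positions.

Prescribed values of $b_1,a_1,\dots,a_j$ have probability at most $\frac2{|W|}(\frac2{pN})^{j-1}$. For typical $\mathbf a$, each further column contributes a factor of at most $\beta$. Since $t^2\cdot\frac2{pN}\cdot\beta=q$,
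$$\sum_{f\supseteq Q}\pi(f)\le\frac{2t^2}{|W|}\,q^{j-1}.\tag{4}$$

**Second moment.** For a cell $z$, let $w(z)=\sum_{f:\,z\in f\subseteq Y}\pi(f)$. By (4),
$$\mathbb E\sum_zw(z)^2=\sum_{f,f'}\pi(f)\pi(f')\,|f\cap f'|\,q^{2t-|f\cap f'|}\le\frac{2t^2q^{2t-1}}{|W|}\sum_{j=1}^tj\binom tj=\frac{t^32^tq^{2t-1}}{|W|}.$$
By heredity, every $f\subseteq Y$ of positive weight meets $Y\setminus T$. The Cauchy–Schwarz inequality gives
$$\frac{q^t}2\le\mathbb E\sum_{f\subseteq Y}\pi(f)\le\mathbb E\sum_{z\in Y\setminus T}w(z)\le\Big(\mathbb E|Y\setminus T|\cdot\frac{t^32^tq^{2t-1}}{|W|}\Big)^{1/2}.$$
Squaring and rearranging proves the lemma. ∎

The second lemma says that a few cells of a matching confine its other cells to a smaller set.

**Lemma 3.** *Suppose $(400/p)^t\le N$, $G\subseteq[N]^2$ and $|G|\le2pN^2$. There are sets $G_S$, indexed by $S\subseteq G$ and each of size at most $pN^2$, with the following property. Every $M\in\mathcal I$ with $M\subseteq G$ has a subset $S$ such that*
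$$|S|\le(400/p)^t\qquad\text{and}\qquad M\setminus S\subseteq G_S.$$

*Proof.* For $t\ge2$ we have $4K/\delta=256t^5(4/p)^t\le(400/p)^t$. In particular $K\le N/2$. Put $\lambda=q/(1-q)\le2q$. For disjoint sets of cells $S,W$, define
$$Z(S,W)=\sum_{T\subseteq W:\ S\cup T\in\mathcal I}\lambda^{|T|}.$$
By heredity, $Z(S+z,W-z)\le Z(S,W-z)$. Call $z\in W$ *costly* if $Z(S+z,W-z)\le(1-\delta)Z(S,W-z)$.

We claim that a costly cell exists whenever $S\in\mathcal I$ and $|W|>pN^2$. Suppose not, and draw $T$ with probability proportional to its term in $Z(S,W)$. Then $T\in\mathcal I$, and each $z\in W$ satisfies
$$\mathbb P(z\in T)=\frac{\lambda Z(S+z,W-z)}{Z(S,W-z)+\lambda Z(S+z,W-z)}\ge(1-\delta)q.$$
Given the status of all other cells, $z$ belongs to $T$ with probability $q$ or $0$. Revealing cells one at a time therefore couples $T$ inside a set $Y$ as in Lemma 2. This gives $\mathbb E|Y\setminus T|\le\delta q|W|$, which contradicts that lemma.

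Now start with $S=\emptyset$ and $W=G$. While $|W|>pN^2$, remove the lexicographically first costly cell from $W$, and add it to $S$ if it lies in $M$. The final $S$ determines the answer at every step, so it determines the final $W$. Call this set $G_S$; it contains $M\setminus S$. For sets $S$ that never arise, put $G_S=\emptyset$.

Initially $Z(S,W)\le(1+\lambda)^{|G|}\le e^{4K}$. This quantity never increases, and it shrinks by a factor $1-\delta$ whenever $S$ grows. It stays at least $1$, because $S\subseteq M\in\mathcal I$. Hence $|S|\le4K/\delta$. ∎

### Proof of Theorem 3

**Upper bound.** Let $p_i=2^i\cdot400N^{-1/t}$ and $y=1/(p_0N)$. Define
$$F_i=\max_{|G|\le p_iN^2}\ \sum_{M\in\mathcal I,\ M\subseteq G}y^{|M|}.$$
Then $F_0\le(1+y)^{p_0N^2}\le e^N$.

Suppose $p_i<1$, and let $G$ attain $F_{i+1}$. Apply Lemma 3 with $p=p_i$. The resulting sets $S$ have size at most $2^{-it}N\le4^{-i}N$. Since $M$ is determined by $S$ and $M\setminus S\in\mathcal I$,
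$$\frac{F_{i+1}}{F_i}\le\sum_{S\subseteq G,\ |S|\le4^{-i}N}y^{|S|}\le(4^i)^{4^{-i}N}(1+4^{-i}y)^{|G|}\le\exp\big(N(i4^{-i}\ln4+2^{1-i})\big).$$
We have $\sum_{i\ge0}(i4^{-i}\ln4+2^{1-i})<5$. Iterating until $p_i\ge1$ gives $\sum_{M\in\mathcal I}y^{|M|}\le e^{6N}$. So the number of perfect matchings is at most
$$e^{6N}y^{-N}=\big(400e^6N^{1-1/t}\big)^N.$$

**Lower bound.** Let $G$ contain each cell independently with probability $p=N^{-1/t}$. Let $\mathcal I_G$ consist of the matchings $M\subseteq G$ in which no $t$ cells span a box contained in $G$. This family is hereditary. It shatters no $t\times t$ box: a shattered box would lie in $G$, and then none of its perfect matchings would belong to $\mathcal I_G$.

Fix a perfect matching $M$ and condition on $M\subseteq G$. A given $t$-subset of $M$ spans a box in $G$ with probability $p^{t(t-1)}=N^{1-t}\le1/2$. By Harris's inequality,
$$\mathbb P(M\in\mathcal I_G)\ge p^N(1-N^{1-t})^{\binom Nt}\ge p^Ne^{-2N/t!}\ge(p/e)^N.$$
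Since $N!\ge(N/e)^N$, some $G$ yields at least $(e^{-2}N^{1-1/t})^N$ perfect matchings. ∎

## D Pairing Dimension Transfer Bound

In the two constructions below, we take $\rho<\sqrt2$ and map inputs to orthonormal vectors. Rescaling handles larger margins. All distances are then $0$ or $\sqrt2$. So a map separates two or more sets exactly when it is constant on each set and takes different values on different sets.

### Proof of Theorem 1

**Part 1.** Let $t=d+1\ge2$. Insert (3) into (1) and use $\sum_{j\le n}j^{-1/t}\le2n^{1-1/t}$.

**Part 2.** Here $\Pi(j)=j!$ for all $j$, so $\Lambda\ge N/2$. For $N\ge256$, (2) gives $R_n^*\ge c/s$.

**Part 3.** Let $t=d+1$. For each $j\ge2$, take a bipartite graph $G_j$ on $j+j$ vertices from the lower bound of Theorem 3. Let $\mathcal X$ be the disjoint union of their vertex sets. For each $j$ and each perfect matching $M\in\mathcal I_{G_j}$, put in $\mathcal D$ a map $\varphi_M$ that identifies the two ends of every edge of $M$ and identifies nothing else. Then
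$$\Pi(j)\ge(e^{-2}j^{1-1/t})^j\qquad(j\ge2).\tag{5}$$

Suppose two lists of length $t$ have all their pairings separable. Separable sets are disjoint, so the $2t$ points are distinct. Every pair across the two lists is identified by some $\varphi_M$, and hence is an edge of some $G_j$. By connectedness, the lists form a box contained in a single $G_j$. A separable pairing of this box lies in some $M\in\mathcal I_{G_j}$, contrary to the definition of $\mathcal I_{G_j}$.

So the pairing dimension is at most $d$. By (3) and (5) it is exactly $d$.

The same two inequalities give $\Lambda\ge N^{1-1/t}/(e^4C)$. Since $1-1/t\ge1/2$, there are absolute constants $c',n_0$ such that $\Lambda/64-1\ge c'N^{1-1/t}$ whenever $n\ge n_0$. By (2),
$$R_n^*\ge\frac1{90s}\min\{1,\ c'(k-1)N^{-1/t}\}.$$
If $k\le n$, then $(k-1)N^{-1/t}\ge kn^{-1/t}/4$. If $k>n$, then $(k-1)N^{-1/t}\ge(k-1)/\sqrt{2k}\ge1/2$. In both cases the claim follows. ∎

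### Proof of Proposition 1

Let $\mathcal X=\mathbb N\times\{0,1,2\}$, and let the vectors $e_{i,1},e_{i,2}$ be orthonormal. For $\tau\in\{1,2\}^{\mathbb N}$, put
$$\varphi_\tau(i,1)=e_{i,1},\qquad\varphi_\tau(i,2)=e_{i,2},\qquad\varphi_\tau(i,0)=e_{i,\tau_i}.$$
The pairs that can be identified form a graph with no 4-cycle, so $d=1$. The triples $((i,0),(i,1),(i,2))$ are shattered, so $v=\infty$.

Draw $\tau$ uniformly. Let category $i\le N$ be uniform on $\{(i,0),(i,\tau_i)\}$, and order the categories at random. Each such environment is separable. Suppose the base data lead to the choice $\varphi_{\hat\tau}$.

With probability $1/4$, the query differs from its own support example and its category $i$ has $\hat\tau_i\ne\tau_i$. The $k+1$ embedded points are then orthonormal. Given this event and the base data, the correct answer is uniform. The average risk is therefore at least $\frac14(1-\frac1k)\ge\frac18$. ∎

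## E Transfer Bounds without Separability

Theorems 4 and 5 use the same construction. Fix $r\ge1$ with $2r-1\le n$. List the $N$ support sets in random order as $u_1,\dots,u_N$. Draw $J$ uniformly from $[r]$. Form a list $x_1,\dots,x_{2r}$ with the test query in position $J$, and the queries of $2r-1$ base categories in random order elsewhere. Let $z_l=(y_l,x_l)$, where $u_{y_l}$ and $x_l$ belong to the same category.

By exchangeability, $J$ is independent of $(u,z_1,\dots,z_{2r})$. Given all of these, the $k-1$ wrong novel categories form a uniform subset of the $N-2r$ unused indices.

A *decoy* is a pair $(i,x_l)$, with $i\in[N]$ and $l\in[2r]$ independent and uniform. Draw $B$ uniformly from $\{0,\dots,N-1\}$. Let $\omega$ be the multiset consisting of $z_1,\dots,z_{J-1}$ and $B$ independent decoys. The meta-learner knows $\omega$.

**Lemma 4.** *Let $\Phi$ be a function of finite multisets of pairs $(i,x)$, determined by the list $u$. Assume that $|\Phi(\omega')|\le|\omega'|$, that $\Phi(\omega'+\omega'')\le\Phi(\omega')+\Phi(\omega'')$, and that*
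$$g(\omega',x):=\frac1N\sum_{i=1}^N\Phi(\omega'+(i,x))-\Phi(\omega')\ge0$$
*for all $\omega',\omega'',x$. Let $\Psi(a,b)$ be the expected value of $\Phi$ on $z_1,\dots,z_a$ together with $b$ decoys. Then*
$$\mathbb E[\Phi(\omega+z_J)-\Phi(\omega)]\ge\frac{\Psi(r,0)-\Psi(0,N)}r,\qquad\mathbb E\,g(\omega,x_J)\le\frac{2\Psi(0,N)}N.$$

*Proof.* Since $g\ge0$, $\Psi(a,b)$ is nondecreasing in $b$. Averaging over $J$, the first expectation telescopes to $\mathbb E[\Psi(r,B)-\Psi(0,B)]/r$. This gives the first bound.

Given $J$, exchangeability shows that $\mathbb E\,g(\omega,x_l)$ is the same for all $l\ge J$. These are at least half of the $2r$ indices. Therefore
$$\mathbb E\,g(\omega,x_J)\le2\,\mathbb E[\Psi(J-1,B+1)-\Psi(J-1,B)]=\frac2N\,\mathbb E[\Psi(J-1,N)-\Psi(J-1,0)].$$
By subadditivity, the last expectation is at most $\Psi(0,N)$. ∎

### Proof of Theorem 4

We may assume $k\le n$, since otherwise the bound is trivial. Use one example per category as its support set, and a second example of each base category as its query. Take $r=\lceil n/4\rceil$, so that $2r-1\le n$ and $N-2r\ge n/2$.

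Let $\Phi(\omega')$ be the largest number of members $(i,x)$ of $\omega'$ whose sets $\{u_i,x\}$ are separable. This function is subadditive, and its increments lie in $\{0,1\}$. The meta-learner answers any novel index $i$ with $\Phi(\omega+(i,x_J))>\Phi(\omega)$, and guesses if there is none.

Restricting a largest separable subfamily of $n$ true pairs to a random $r$-subset shows that $\Psi(r,0)\ge r(1-\ell_\varepsilon)$. By Lemma 4, the true index fails the test with probability at most $\ell_\varepsilon+\Psi(0,N)/r$. Some wrong index passes it with probability at most
$$\frac{kN}{N-2r}\,\mathbb E\,g(\omega,x_J)\le\frac{4k\,\Psi(0,N)}n.$$

It remains to bound $\Psi(0,N)$. Permuting the first coordinates of $j$ decoys preserves their law, so they are separable with probability at most $\Pi(j)/j!$. Let $t=d+1$. By (3), $N$ decoys contain $j$ separable ones with probability at most
$$\binom Nj\frac{\Pi(j)}{j!}\le\Big(\frac{e^2CN}{j^{1+1/t}}\Big)^j.$$
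This is at most $2^{-j}$ once $j\ge(2e^2CN)^{t/(t+1)}$. Hence $\Psi(0,N)=O(n^{1-1/(d+2)})$ with an absolute constant, and the theorem follows. ∎

### Proof of Theorem 5

Given the list $u$, put
$$\Phi(\omega')=\sup_{h\in\mathcal H}\sum_{z\in\omega'}\Big(\bar h(z)-\frac1k\Big).$$
This function is subadditive and satisfies $|\Phi(\omega')|\le|\omega'|$. It has $g\ge0$, because $\frac1N\sum_i\bar h(i,x)=\frac1k$.

**Upper bound.** Take $r=\lfloor N\sqrt{\mathfrak S_N/k}\rfloor+1$. We may assume that the claimed bound is below $1$. Then $2kr<N$, so $2r-1\le n$.

Only finitely many episodes can be formed from the lists $u$ and $x$. Passing to the closure of $\mathcal H$ on these episodes leaves $\Phi$ unchanged. So we may choose $\hat h$ attaining $\Phi(\omega)$, as a function of $(u,x,\omega)$ alone. Write $H$ for its averaged form $\bar{\hat h}$, and define
$$\Delta(z)=\Phi(\omega+z)-\Phi(\omega)-\big(H(z)-1/k\big).$$
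Then
$$\Delta\ge0,\qquad H+\Delta\le1,\qquad\frac1N\sum_i\Delta(i,x_J)=g(\omega,x_J).$$

Fix $\eta>0$, and *flag* a novel index $i$ if $\Delta(i,x_J)>\eta$. The meta-learner answers a flagged index if one exists, and otherwise follows $\hat h$.

For the analysis, replace the wrong novel indices by a uniform $(k-1)$-subset of $[N]\setminus\{y_J\}$. This changes the accuracy by at most $(k-1)(2r-1)/(N-1)\le2kr/N$. By Markov's inequality, some wrong index is then flagged with conditional probability at most $k\,g(\omega,x_J)/\eta$.

If no wrong index is flagged, the answer is correct whenever $\Delta(z_J)>\eta$ or $\hat h$ is correct. Whether or not $\Delta(z_J)>\eta$, the conditional accuracy is thus at least
$$H(z_J)+\Delta(z_J)-\eta-\frac k\eta\,g(\omega,x_J).$$
The first two terms sum to $1/k+\Phi(\omega+z_J)-\Phi(\omega)$.

For fixed $h$, exchangeability gives $\mathbb E\,\bar h(z_l)=1-R_\varepsilon(h)$. Hence $\Psi(r,0)/r\ge1-\inf_hR_\varepsilon(h)-1/k$. Decoy labels are independent and uniform, so $\Psi(0,N)\le N\mathfrak S_N$. Lemma 4 now bounds the excess risk by
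$$\frac{N\mathfrak S_N}r+\frac{2kr}N+\eta+\frac{2k\mathfrak S_N}\eta.$$
The first two terms sum to at most $3\sqrt{k\mathfrak S_N}+2k/N$. The infimum over $\eta$ of the last two is at most $3\sqrt{k\mathfrak S_N}$.

**Converse.** Fix $u_1,\dots,u_N$. First let $\omega'$ consist of at most $N$ fixed queries with uniformly random *distinct* labels. Add blanks with the remaining labels, in random order. This gives $N$ queries paired with the support sets by a uniform permutation.

These $N$ pairs, in random order, form an environment in which the best accuracy of $\mathcal H$ is $1/k+\Phi(\omega')/N$. Averaged over the permutation, every meta-learner has accuracy exactly $1/k$. Thus
$$\mathbb E\,\Phi(\omega')\le N\mathcal E_n^*.\tag{6}$$

Now give $N$ fixed queries independent uniform labels. Put a query in layer $j$ if its label is appearing for the $j$-th time. Given which labels are equal, each layer has uniformly random distinct labels, so (6) applies to each layer.

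A query lies beyond layer $L$ with probability at most $\binom NLN^{-L}\le1/L!$. By subadditivity, the expected value of $\Phi$ on all $N$ queries is at most $LN\mathcal E_n^*+N/L!$. Taking the supremum over the lists gives $\mathfrak S_N\le L\mathcal E_n^*+1/L!$.

Finally, $\mathfrak S_N\ge0$, and (6) with $\omega'$ empty gives $\mathcal E_n^*\ge0$. The upper bound shows that $\mathfrak S_N\to0$ implies $\mathcal E_n^*\to0$. For the reverse implication, let $n\to\infty$ and then $L\to\infty$. ∎
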